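# A Short Convergence Proof for Friendly Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly Sharpness-Aware Minimization (F-SAM) descends along a minibatch gradient evaluated at a perturbed point. Its main theoretical guarantee, due to Li, Zhou, He, Cheng and Huang, is an $\mathcal O(\log T/\sqrt T)$ stationarity bound for non-convex losses. We prove this bound with one completed square, one application of Young's inequality and a telescoping sum. The proof recovers the original constants for every horizon and every learning rate $\gamma\le 1/\beta$, and it never estimates the mean, variance or alignment of the perturbed gradient. We also show that the printed statement is false without a hypothesis on that gradient, which the original proof uses tacitly. Our argument works under this tacit hypothesis, and equally under the usual smoothness of minibatch losses.

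## 1. Introduction

Sharpness-Aware Minimization (SAM) [2] seeks flat minima by moving the weights a short distance before evaluating the gradient. F-SAM [1] chooses this displacement along an estimate of the minibatch gradient noise. The main theorem of Li et al. [1, Theorem 2] bounds the average squared gradient norm of the resulting iterates.

The difficulty is that one minibatch determines both the perturbation and the update, so the update is biased. The usual analysis expands the descent inequality into an inner product and a second moment. Both contain the perturbed gradient, and each needs its own estimate.

We instead write the descent inequality as a difference of two squares, in which the perturbed gradient occurs only once. Young's inequality with weight $\beta\gamma$ replaces it by an unbiased gradient, and what remains is the computation for plain SGD. Our contributions are the following:

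- We prove the convergence theorem of [1], with its constants, from a single four-line estimate. The estimate holds for any perturbation direction and any sequence of radii.
- We give a two-sample counterexample to the theorem under its printed assumptions alone. Our proof covers both the hypothesis used tacitly in [1] and the one customary in the SAM literature.

As a supplement, we give a short proof of a version of the auxiliary moving-average bound [1, Theorem 1]. The convergence proof does not use it.

## 2. Related Work

**Convergence of SAM.** Andriushchenko and Flammarion [3] analyzed unnormalized SAM with smooth individual losses. Li and Giannakis [4] observed that the direction of the perturbation is irrelevant to convergence. Their theorem uses a radius of order $T^{-1/2}$ and a learning rate below $2/(3\beta)$. Si and Yun [5] showed that a constant radius $\rho$ leaves an unavoidable error of order $\rho^2$. Oikonomou and Loizou [6] weakened the noise assumption.

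**Inexact Gradients.** Khanh et al. [7] treated SAM as an inexact gradient method. Adly and Le [8, Lemma 1] gave a two-line descent estimate for arbitrary perturbations, in the deterministic case. The shortest earlier stochastic argument we know, and the closest to ours, is the biased-SGD lemma of Ajalloeian and Stich [9, Lemma 2]. We compare the proofs in Section 4.2.

**Origin of the Tools.** The descent inequality and its completed-square form are classical [10]. Absorbing the factor from a weighted Young inequality into a contraction is familiar from error-feedback analyses [11]. Comparing two gradients of the same minibatch through its smoothness appears in [3, 12]. Our contribution is the combination, which makes the separate estimates unnecessary.

## 3. Preliminaries

**F-SAM.** Let $L=\frac1n\sum_{i=1}^nL_i$ be a loss on $\mathbb R^d$ with $L^*=\inf L>-\infty$. Each minibatch $\mathcal B_t$ is drawn independently of the past, with $\mathbb E\nabla L_{\mathcal B_t}(w)=\nabla L(w)$ for every fixed $w$. Given $\lambda\in(0,1)$, $\sigma\in[0,1]$, a starting point $w_1$ and $m_0=0$, F-SAM computes

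$$
g_t=\nabla L_{\mathcal B_t}(w_t),\qquad m_t=\lambda m_{t-1}+(1-\lambda)g_t,\qquad \epsilon_t=\rho_t\frac{g_t-\sigma m_t}{\|g_t-\sigma m_t\|},\tag{1}
$$

with $0/0=0$, and then updates

$$
g_t'=\nabla L_{\mathcal B_t}(w_t+\epsilon_t),\qquad w_{t+1}=w_t-\gamma g_t'.\tag{2}
$$

We write $\Delta=\mathbb E[L(w_1)-L^*]<\infty$ for the initial gap. We count from $t=1$ because the radius $\rho_0/\sqrt t$ of [1] is undefined at $t=0$; see also Appendix A4.

**Assumptions.** The first two assumptions are those printed in [1].

**Assumption 1** ($\beta$-smoothness). $\|\nabla L(w)-\nabla L(v)\|\le\beta\|w-v\|$ for all $w,v$.

**Assumption 2** (Bounded variance). $\mathbb E\|\nabla L_{\mathcal B}(w)-\nabla L(w)\|^2\le M$ for every fixed $w$.

**Assumption 3** (Perturbed gradient). At least one of the following holds.

- **(a)** Assumption 1 holds for every minibatch loss $L_{\mathcal B}$.
- **(b)** For every $t$, the noise $\zeta_t=g_t'-\nabla L(w_t+\epsilon_t)$ satisfies $\mathbb E\|\zeta_t\|^2\le M$ and $\mathbb E\langle\nabla L(w_t),\zeta_t\rangle=0$.

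Version (a) is the customary smoothness condition for minibatch SAM [3, 4]. Version (b) records what the proof in [1, Appendix A3] uses. That proof applies the variance bound at the batch-dependent point $w_t+\epsilon_t$, and it replaces minibatch gradients by full gradients in its cross term.

## 4. Analysis of F-SAM

### 4.1. Effect of Reusing the Minibatch

We first show that Assumption 3 cannot be dropped.

**Proposition 1.** *For every $T$ there is a problem with $d=1$ and $n=2$ that satisfies Assumptions 1 and 2 with $\beta=1$, $M=4$ and $\Delta=1/2$, on which F-SAM with $\rho_t=1/\sqrt t$ and any learning rate has $\|\nabla L(w_t)\|=1$ for all $t\le T$.*

The proof is in Appendix A2. Under Assumptions 1 and 2 alone, therefore, no bound in terms of these constants can tend to zero.

### 4.2. Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold and $0<\gamma\le1/\beta$. Run (2) with any perturbations satisfying $\|\epsilon_t\|\le\rho_t$, which may depend on $\mathcal B_t$ and on the past. Then for every $T\ge1$,*

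$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(w_t)\|^2\le\frac{2\Delta}{\gamma T}+(1+\beta\gamma)\Big(\beta\gamma M+\frac{\beta^2}{T}\sum_{t=1}^T\rho_t^2\Big).\tag{3}
$$

*If moreover $\gamma=\gamma_0/\sqrt T$ and $\rho_t=\rho_0/\sqrt t$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(w_t)\|^2\le\frac{2\Delta}{\gamma_0\sqrt T}+\frac{\Theta}{\sqrt T}+\frac{\Pi\log T}{\sqrt T},\tag{4}
$$

*where $\Theta=2\beta M\gamma_0+\rho_0^2\beta^3\gamma_0$ and $\Pi=\rho_0^2\beta^2$.*

The proof is in Appendix A1. With the perturbation (1), inequality (4) is the bound of [1, Theorem 2]. For the same schedules, (3) gives the rate $\mathcal O(1/\sqrt T)$. The extra logarithm in [1] comes only from a loose summation.

**Comparison with earlier proofs.** Li et al. [1] recenter the second moment of $g_t'$ and split it through $\nabla L(w_t+\epsilon_t)$. They then split the inner product through $g_t$ and apply a second Young inequality.

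The route through [9] splits $g_t'$ into its conditional mean and centered noise, and applies a polarization identity to the mean. To reach F-SAM, one must still bound the bias by Jensen's inequality and the variance by a second splitting.

Our proof splits $g_t'$ once. The only fact it uses about $g_t'$ is its distance from one reference gradient.

### 4.3. Estimation of the Full Gradient

Li et al. also bound the distance from $m_t$ to the full gradient. The inequality $(1+a)(1-a)^2\le1-a$, used for Theorem 1, shortens this estimate too.

**Theorem 2.** *Suppose Assumption 1 holds, and that $\|\nabla L_{\mathcal B}(w)-\nabla L(w)\|^2\le M$ and $\|\nabla L_{\mathcal B}(w)\|\le G$ for all $\mathcal B$ and $w$, where $M,G>0$. Put $\alpha=1-\lambda$. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|m_T-(1-\lambda^T)\nabla L(w_T)\|\le\frac{\beta\gamma G}{\alpha}+\sqrt{\alpha M\big(1+2\log(1/\delta)\big)}.
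$$

The proof is in Appendix A3. If $\alpha=(\beta\gamma G/\sqrt M)^{2/3}<1$ and $T\ge1/\alpha$, then $1-\lambda^T>1/2$. The normalized average $m_T/(1-\lambda^T)$ then has error at most

$$
2(\gamma\beta GM)^{1/3}\Big(1+\sqrt{1+2\log(1/\delta)}\Big).
$$

This gives the rate of [1, Theorem 1], but not its verbatim statement. We assume the two bounds for every batch rather than in expectation, and we normalize the average, as the proof in [1] does.

## 5. Conclusion

After the square is completed, the perturbed gradient appears in one term, and one inequality removes it. This proves the convergence theorem of F-SAM with its original constants and range of learning rates. The only hypothesis beyond the printed ones is a condition on the perturbed gradient, without which the theorem fails.

# Supplementary Material

## A1. Proof of Theorem 1

Put

$$
a=\beta\gamma\in(0,1],\qquad A_t=\mathbb E\|\nabla L(w_t)\|^2,\qquad D_t=2\beta\,\mathbb E[L(w_t)-L^*].
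$$

Assumption 1 gives the descent inequality $L(w+u)\le L(w)+\langle\nabla L(w),u\rangle+\frac\beta2\|u\|^2$ [10, Lemma 1.2.3]. Equivalently,

$$
2\beta\big(L(w+u)-L(w)\big)+\|\nabla L(w)\|^2\le\|\nabla L(w)+\beta u\|^2.\tag{5}
$$

Taking $u=-\nabla L(w)/\beta$ shows that $0\le A_t\le D_t$.

Let $h_t=g_t$ under Assumption 3(a), and $h_t=\nabla L(w_t)+\zeta_t$ under Assumption 3(b). In either case, smoothness gives $\|g_t'-h_t\|\le\beta\rho_t$. Moreover, the noise $h_t-\nabla L(w_t)$ has second moment at most $M$, and its inner product with $\nabla L(w_t)$ has mean zero.

Apply (5) with $w=w_t$ and $u=-\gamma g_t'$, followed by Young's inequality $\|x+y\|^2\le(1+a)\|x\|^2+(1+1/a)\|y\|^2$:

$$
\begin{aligned}
D_{t+1}-D_t+A_t
&\le\mathbb E\big\|(\nabla L(w_t)-ah_t)+a(h_t-g_t')\big\|^2\\
&\le(1+a)\,\mathbb E\|\nabla L(w_t)-ah_t\|^2+a(1+a)\beta^2\rho_t^2\\
&\le(1+a)\big((1-a)^2A_t+a^2M\big)+a(1+a)\beta^2\rho_t^2\\
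&\le(1-a)A_t+a(1+a)\big(aM+\beta^2\rho_t^2\big).
\end{aligned}\tag{6}
$$

The last line uses $(1+a)(1-a)\le1$. By induction, (6) also shows that every $D_t$ is finite. Sum (6) over $t=1,\dots,T$ and divide by $aT$. Since $D_{T+1}\ge0$ and $D_1/a=2\Delta/\gamma$, this is (3).

It remains to match the constants in (4). Multiplied by $T$, that inequality reads

$$
\sum_{t=1}^TA_t\le\frac{D_1}a+2aMT+\Pi\big(aT+\sqrt T\log T\big).
$$

For $T\ge3$ this follows from (3), because $1+a\le2$ and $H_T=\sum_{t\le T}1/t$ is at most both $T$ and $\sqrt T\log T$. Indeed, $H_3=11/6<\sqrt3\log3$, and $H_T\le1+\log T\le\sqrt T\log T$ for $T\ge4$.

For $T=1$ it follows from $A_1\le D_1$. For $T=2$, the bounds $A_t\le D_t$, (6) and $2-a\le1/a$ give

$$
A_1+A_2\le A_1+D_2\le(2-a)D_1+2a(M+\Pi)\le\frac{D_1}{a}+2a(M+\Pi).\qquad\square
$$

## A2. Proof of Proposition 1

Choose a continuous function $q:\mathbb R\to[-2,2]$ with

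$$
q(0)=2,\qquad q(\rho_t)=-1-\rho_t,\qquad q(-\rho_t)=1-\rho_t\qquad(1\le t\le T).
$$

For example, interpolate linearly and extend by constants. Start at $w_1=0$ and sample uniformly one of the two losses

$$
L_\pm(w)=\tfrac12(w+1)^2\pm\int_0^wq(s)\,ds.
$$

Their average is $L(w)=\frac12(w+1)^2$, so $\beta=1$, $M=4$ and $\Delta=1/2$ are as claimed. By construction,

$$
L_+'(0)=3,\qquad L_-'(0)=-1,\qquad L_+'(\rho_t)=L_-'(-\rho_t)=0.
$$

Suppose $w_1=\dots=w_t=0$ with $t\le T$. Then $\sigma m_t$ is a convex combination of $-1$, $0$ and $3$ with positive weight on $0$, so it lies in $(-1,3)$. Sampling $L_\pm$ therefore gives $\epsilon_t=\pm\rho_t$, whence $g_t'=0$ and $w_{t+1}=0$. By induction, $L'(w_t)=1$ for all $t\le T$. $\square$

With $\gamma_0=1$, the right side of (4) on this problem is $(10+\log T)/\sqrt T$, which is below $1$ at $T=400$.

## A3. Proof of Theorem 2

We separate drift from noise as in [1, 13], and bound the noise by an exponential-moment recursion of the kind used in [14]. Put $\xi_t=g_t-\nabla L(w_t)$, $N_0=0$ and $N_t=\lambda N_{t-1}+\alpha\xi_t$. Then

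$$
m_T-(1-\lambda^T)\nabla L(w_T)=N_T+\alpha\sum_{t=1}^T\lambda^{T-t}\big(\nabla L(w_t)-\nabla L(w_T)\big).
$$

Each step has length at most $\gamma G$, so the second term has norm at most $\alpha\beta\gamma G\sum_{s\ge0}s\lambda^s\le\beta\gamma G/\alpha$.

For the first term, let $Z_t=\|N_t\|^2/(2\alpha M)$. Expanding the square gives

$$
Z_t\le\lambda^2Z_{t-1}+\frac{\lambda}{M}\langle N_{t-1},\xi_t\rangle+\frac\alpha2.
$$

By convexity, a centered variable $X$ with $|X|\le c$ satisfies $\mathbb Ee^X\le\cosh c\le e^{c^2/2}$. Apply this to the middle term, conditionally on the past, with $c^2/2=\alpha\lambda^2Z_{t-1}$. Using $(1+\alpha)\lambda^2\le\lambda$ and Jensen's inequality, we obtain

$$
\mathbb Ee^{Z_t}\le e^{\alpha/2}\,\mathbb Ee^{\lambda Z_{t-1}}\le e^{\alpha/2}\big(\mathbb Ee^{Z_{t-1}}\big)^\lambda.
$$

Hence $\mathbb Ee^{Z_t}\le e^{1/2}$ by induction. By Markov's inequality, $Z_T\le\frac12+\log(1/\delta)$ with probability at least $1-\delta$, which is the required bound on $\|N_T\|$. $\square$

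## A4. The Starting Index

One could instead read [1] as taking an extra step of radius $\rho_0$ from $w_0$ to $w_1$, with $\Delta$ measured at $w_0$. Under that reading, (4) is false at $T=1$. Indeed, take $L_\pm(w)=w^2/2\pm w$, $w_0=0$ and $\beta=M=\gamma_0=\rho_0=1$. Then $w_1=\mp2$, so the left side is $4$ and the right side is $3$.

The bound still holds under that reading for all $T\ge5$. Sum (6) over $t=0,\dots,T-1$ and use $aA_T\le D_T$. This replaces $H_T$ in Appendix A1 by $1+H_{T-1}$, which is at most $T$ and at most $2+\log(T-1)\le\sqrt T\log T$.
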